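\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\RRR}{\mathcal{R}}
\newcommand{\XXX}{\mathcal{X}}

\title{Beyond $1-1/e$ for Individually Fair Randomized Seeding\\ in the Independent Cascade Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the set-based probabilistic maximin problem, one looks for a distribution over seed sets, of expected size at most $k$, that maximizes the smallest expected coverage of any community in a network. Becker, D'Angelo, Ghobadi, and Gilbert approximated it within a factor of $1-1/e$, up to an additive error. They asked for a better guarantee or a matching hardness result. We show that each is possible, depending on the setting.

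For individual fairness, where every node is its own community, and the Independent Cascade model on arbitrary directed graphs, we give a randomized polynomial time algorithm with ratio $1-1/e+\opt/2000$ and no additive error. Here $\opt\in(0,1]$ is the optimal fairness value. In the same setting, the achievable ratio tends to $1$ as $\opt$ tends to $1$: for every fixed $\varepsilon>0$ there is an $\eta>0$ such that value $1-\varepsilon$ can be reached in randomized polynomial time whenever $\opt\ge1-\eta$.

Neither assumption can simply be dropped. Beating $1-1/e$ by a constant is NP-hard, even when $\opt=1$, for general communities in the Independent Cascade model and for individual fairness in the Triggering model. The dependence on $\opt$ is needed as well: at a small constant value $\alpha$, it is NP-hard to gain more than $\alpha^{c}$ over $1-1/e$, for an absolute constant $c>0$.
\end{abstract}

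\section{Introduction}

A campaign that distributes health advice or job offers can usually contact only a few people and relies on them to inform the others. Influence maximization~\cite{KKT} asks which $k$ seed nodes lead to the largest expected audience. A large audience may still leave some people with almost no chance of being informed. Fish et al.~\cite{Fish} therefore proposed to maximize the smallest probability with which a node is reached in the Independent Cascade (IC) model, and Tsang et al.~\cite{Tsang} studied the analogous objective for communities. For a single seed set, the objective of Fish et al.\ has no constant approximation unless $P=NP$.

Becker, D'Angelo, Ghobadi, and Gilbert~\cite{BDGG} avoided this obstacle by choosing the seed set at random, with expected size at most $k$. Their \emph{node-based problem} selects nodes independently, and their \emph{set-based problem} allows any distribution. Their main result is an algorithm of value $(1-1/e)\opt-\varepsilon$ for each of the two. They proved the factor optimal for the node-based problem. For the set-based problem, they left open whether it can be improved.

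An example suggests where to look. The usual hard instance has a node for each set and each element of a set system, with arcs from sets to their elements. If only the elements count, this is maximum coverage. If every node counts, then the set nodes have to be reached too. They have no incoming arcs, so the fairness value is at most $k$ divided by the number of sets. We can raise it by adding arcs into the set nodes. But whatever reaches a set node also reaches its elements, which makes the covering task easier. We prove that this conflict between a large fairness value and hardness is present in every IC network.

\paragraph{Our Contribution.}
Our main results concern the set-based problem in the IC model, with arbitrary directed graphs, arc probabilities, and budgets, under \emph{individual fairness}, i.e., with singleton communities. This is the randomized version of the problem of Fish et al. In Section~\ref{sec:sets}, we give a randomized polynomial time algorithm of value at least
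\[
\Big(1-\frac1e+\frac{\opt}{2000}\Big)\cdot\opt
\]
(Theorem~\ref{thm:main}). The ratio exceeds $1-1/e$ on every such instance. It does so by a constant whenever $\opt$ is at least a constant, which is the range in which a guarantee with constant additive error is informative. The algorithm also handles arbitrary communities. There it achieves the ratio $1-1/e+\beta/1800$, up to an arbitrarily small additive error, against every distribution that reaches each node with probability at least $\beta$.

The algorithm solves a convex relaxation, spends half of the budget by sampling from its solution, and optimizes again for the other half. If this brought no gain, a node would rarely be reached from two seeds of an optimal set. By Harris' inequality, a seed that reaches a node $u$ would then share much of its audience with $u$. Sampling $u$ makes that seed less useful, and the second stage profits from this.

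In Section~\ref{sec:high}, we show that the achievable ratio for individual fairness in the IC model goes all the way to $1$. For each fixed small $\eta>0$, if $\opt\ge1-\eta$, then a second algorithm obtains value
\[
1-O\Big(\frac{\log\log(1/\eta)}{\sqrt{\log(1/\eta)}}\Big)
\]
in randomized polynomial time (Theorem~\ref{thm:high}).

Before the algorithms, Section~\ref{sec:hard} explains why the results have this form (Theorem~\ref{thm:hard}). With general communities, the set-based problem is NP-hard to approximate within $1-1/e+\varepsilon$, which is the matching hardness result asked for in~\cite{BDGG}. The same holds for individual fairness in the Triggering model. Both statements hold at $\opt=1$. For individual fairness in the IC model at a small constant value $\alpha$, our bounds place the best possible ratio between $1-1/e+\alpha/2000$ and $1-1/e+\alpha^c$, unless $NP\subseteq BPP$. Lastly, Section~\ref{sec:nodes} records a simple refinement of the analysis in~\cite{BDGG} that removes the additive error for both problems, for all communities and Triggering models.

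\paragraph{Further Related Work.}
To our knowledge, $1-1/e$ is the best constant known for the set-based problem, even for individual fairness with $\opt$ close to $1$. General frameworks for robust or fair distributions over sets~\cite{CLSS,TY} inherit this factor from submodular maximization. Later work on maximin influence studies single seed sets, through heuristics~\cite{Windham} or algorithms for groups~\cite{Rui}. Recent algorithms for total spread improve the running time and keep the ratio~\cite{Sed,Zhang}. Better ratios are known for total spread in undirected graphs~\cite{KL}, and for submodular maximization when $k/n$ is a constant~\cite{FSS}. Our parameter $\opt$ is at least $k/n$, and it can be close to $1$ while $k/n$ tends to $0$. Harris et al.~\cite{HLPST} give algorithms and set cover based lower bounds for the related problem of randomized clustering in metric spaces.

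We borrow several tools. Reverse reachable sets are due to Borgs et al.~\cite{BBCL}. Dughmi, Roughgarden, and Yan~\cite{DRY} optimize directly over the concave outcome of Poisson rounding, as we do. Our second algorithm uses exponential clocks~\cite{BNS}, with paths of decreasing clocks as in An, Norouzi-Fard, and Svensson~\cite{ANS}. That covering becomes easier when the centers must themselves be covered is familiar from asymmetric $k$-center~\cite{PV}. Our hardness proofs start from a version of Feige's reduction~\cite{Feige}.

\section{Preliminaries}

\subsection{Influence Maximization}

We are given a directed graph on a set $V$ of $n$ nodes and an integer budget $1\le k\le n$.

\paragraph{Information Diffusion Models.}
In the \emph{Triggering model}~\cite{KKT}, each node independently draws a subset of its in-neighbors, and the arcs from this subset to the node become \emph{live}. We assume that these subsets can be sampled in polynomial time. The \emph{IC model} is the special case in which each arc is live independently with a given probability, its weight. Let $R_v$ be the random set of nodes with a live path to $v$, including $v$. A seed set $S$ reaches $v$ with probability $\sigma_v(S):=\Pr[R_v\cap S\ne\emptyset]$. Note that $u\in R_v$ implies $R_u\subseteq R_v$.

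\paragraph{Correlation Inequalities.}
We use two known facts about the IC model. An event is \emph{increasing} if it is preserved when more arcs become live. Harris' inequality~\cite{Harris} states that increasing events $\mathcal A,\mathcal B$ satisfy $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$. Van den Berg, H\"aggstr\"om, and Kahn~\cite[Theorem~3.1 and (17)]{BHK}, applied to the reversed graph, give
\begin{equation}\label{eq:bhk}
(1-\sigma_v(A))(1-\sigma_v(B))\le(1-\sigma_v(A\cup B))(1-\sigma_v(A\cap B))
\quad\text{for }A,B\subseteq V\setminus\{v\}.
\end{equation}

\paragraph{Further Notation.}
We put $\kappa:=1-1/e$ and $t_+:=\max\{t,0\}$. For a non-negative vector $x$, let $x(A):=\sum_{u\in A}x_u$ and $|x|:=x(V)$. We write $\ones_S$ for the incidence vector of $S$, $\ones[\cdot]$ for an indicator, and $\E[Y;\mathcal A]$ for $\E[Y\ones[\mathcal A]]$. For functions $f_v$ indexed by nodes, $f_C$ denotes their average over $v\in C$.

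\subsection{Fairness via Randomization}

Let $\CCC$ be a non-empty list of non-empty, possibly overlapping communities $C\subseteq V$. Let $\PPP$ consist of the distributions $p$ over subsets of $V$ with $\E_{S\sim p}|S|\le k$. Seeds are always drawn independently of the live arcs. With $\sigma_v(p):=\E_{S\sim p}\sigma_v(S)$, the \emph{value} and the \emph{floor} of $p$ are
\[
\val(p):=\min_{C\in\CCC}\sigma_C(p)\qquad\text{and}\qquad\fl(p):=\min_{v\in V}\sigma_v(p).
\]
We have $\fl(p)\le\val(p)$, with equality under individual fairness, where $\CCC=\{\{v\}:v\in V\}$. The set-based problem has optimum $\opt:=\max_{p\in\PPP}\val(p)$. A uniformly random set of $k$ nodes shows that $\opt\ge k/n$.

The node-based problem allows only the product distributions with marginals in $\XXX:=\{x\in[0,1]^V:|x|\le k\}$, so its optimum is at most $\opt$. For $p\in\PPP$, the marginals $x^p_u:=\Pr_{S\sim p}[u\in S]$ form a vector in $\XXX$.

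\paragraph{Concave Extensions.}
For $y\in[0,1]^V$, the random set $\Po(y)$ contains each node $u$ independently with probability $1-e^{-y_u}$. Its expected size is at most $|y|$, and it avoids a fixed set $A$ with probability $e^{-y(A)}$. For $T\subseteq V$, define
\begin{align*}
\Lambda_v(y)&:=\E\min\{1,y(R_v)\},&
H_v(y)&:=\max\Big\{\sum_uz_u\sigma_v(\{u\}):0\le z\le y,\ |z|\le1\Big\},\\
F_v(y)&:=1-\E e^{-y(R_v)},&
G_v(T,y)&:=1-\E\big[e^{-y(R_v)};R_v\cap T=\emptyset\big].
\end{align*}
All four functions are concave in $y$. The sets $\Po(y)$ and $T\cup\Po(y)$ reach $v$ with probability $F_v(y)$ and $G_v(T,y)$, respectively. The function $H_v$ measures how well $v$ is reached from one fractional seed. Jensen's inequality gives
\begin{equation}\label{eq:relax}
\Lambda_v(x^p)\ge\sigma_v(p)\qquad\text{for all }p\in\PPP.
\end{equation}

\section{Hardness}\label{sec:hard}

\begin{theorem}\label{thm:hard}
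The following hold for the set-based problem, where $\varepsilon>0$ is any constant.
\begin{enumerate}
\item In the IC model with a single community, it is NP-hard to distinguish $\opt=1$ from $\opt\le\kappa+\varepsilon$.
\item The same is true for individual fairness in the Triggering model, with explicitly listed distributions.
\item Consider individual fairness in the IC model. For every fixed rational $\alpha\in(0,1)$, there is an $r(\alpha)<1$ such that it is NP-hard to distinguish $\opt\ge\alpha$ from $\opt\le r(\alpha)\alpha$. For all sufficiently small $\alpha$, one can take $r(\alpha)=\kappa+\alpha^c$ with an absolute constant $c>0$.
\end{enumerate}
\end{theorem}

The value of a given distribution can be estimated by sampling. Hence the theorem also excludes the corresponding randomized approximation algorithms, unless $NP\subseteq BPP$.

We need Feige's theorem~\cite{Feige} for random subfamilies and with a bound on the frequency of elements, so we include the reduction. A \emph{Label Cover} instance is a biregular bipartite graph with an alphabet $\Sigma$ and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling of the vertices satisfies $f$ if $\pi_f$ maps the label of its left end to that of its right end. The PCP theorem and parallel repetition~\cite{ALMSS,Raz,Feige} give the following. For each fixed $s\in(0,1/2]$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most an $s$ fraction can, with $|\Sigma|\le s^{-O(1)}$.

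\begin{lemma}\label{lem:cover}
There is a constant $b$ such that the following is NP-hard for each fixed integer $q\ge9$. Given an integer $k$ and a family $\DDD$ of subsets of a universe, with each element in at most $q^b$ sets, distinguish between two cases.

\emph{Yes:} Some $k$ sets cover the universe.

\emph{No:} Every random subfamily of expected size at most $k+1$ misses a uniformly random element with probability at least $1/e-3/q$.
\end{lemma}

\begin{proof}
Take Label Cover with $s=q^{-7}$ and let $k$ be the number of left vertices. By taking disjoint copies, assume $k\ge q$. An element consists of a right vertex, a sequence $f_1,\dots,f_q$ of edges at that vertex (with repetition), and a map $z:\Sigma\to\{1,\dots,q\}$. Let $u_i$ be the left end of $f_i$. There is a set for each left vertex $u$ and label $\tau$. It contains the element if $u=u_i$ and $z(\pi_{f_i}(\tau))=i$ for some $i$. Each element lies in at most $q|\Sigma|$ sets. The $k$ sets given by a satisfying labeling cover each element: take $i$ to be the image under $z$ of the label of the right vertex.

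In the other case, fix a subfamily and let $L_u$ be the list of labels that it uses at $u$. Draw a uniform element and put $Y:=\sum_i|L_{u_i}|$. Say that $i\ne j$ \emph{collide} if $|L_{u_i}|,|L_{u_j}|\le q^2$ and $\pi_{f_i}(L_{u_i})$ meets $\pi_{f_j}(L_{u_j})$. Label each left vertex uniformly from its list. Independently, let each right vertex choose a uniform edge and project a uniform label from the list at its other end. Empty lists give arbitrary labels. A uniform edge is satisfied with probability at least $q^{-4}\Pr[1\text{ and }2\text{ collide}]$. So some pair collides with probability at most $q^2\cdot q^4s=1/q$.

If $Y\le q^2$ and no pair collides, the projected lists are disjoint. The element is then missed with probability at least $(1-1/q)^Y$ over $z$. If $Y>q^2$, then $(1-1/q)^Y\le1/q$. Thus the subfamily misses at least a fraction $\E(1-1/q)^Y-2/q$ of the elements. For a random subfamily of expected size at most $k+1$, biregularity gives $\E Y\le q(k+1)/k\le q+1$. By Jensen's inequality, the probability of a miss is at least $(1-1/q)^{q+1}-2/q\ge1/e-3/q$.
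\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Each construction starts from Lemma~\ref{lem:cover} and has a \emph{set node} for every set in $\DDD$. In the first two parts, take $q\ge\max\{9,5/\varepsilon\}$ and budget $k$.

(1) Create $M:=qk$ copies of each element, with arcs of weight $1$ from the sets containing it. All copies together form the community. In the Yes case, $\opt=1$. In the No case, a uniform copy is itself a seed with probability at most $1/q$, so $\opt\le\kappa+4/q$.

(2) Put $W:=qk(|\DDD|+1)$ and $\ell:=1+\lceil W\ln(qW)\rceil$. Add layers $V_1,\dots,V_\ell$ of $W$ nodes each. The triggering set of a set node is one uniform node of $V_1$. For $i<\ell$, that of a node in $V_i$ is one uniform node of $V_{i+1}$. A node of $V_\ell$ draws a uniform element, and its triggering set consists of all sets containing that element. In the Yes case, the cover reaches all of $V_\ell$, hence all layers, hence all set nodes. So $\opt=1$.

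In the No case, following the choices from a node of $V_1$ or from a set node gives a path through the layers. Two paths that have not yet merged do so in the next layer with probability $1/W$. So all paths end at the same node of $V_\ell$, except with probability at most $W(1-1/W)^{\ell-1}\le1/q$. Let $v\in V_1$ be uniform. If all paths have the same end, the set nodes in $R_v$ are those containing the uniform element drawn at the end of the path of $v$. The other nodes of $R_v$ lie on the $|\DDD|+1$ paths that start at $v$ or at a set node. Each layer node lies on each of these paths with probability $1/W$. Therefore, under any $p\in\PPP$, the node $v$ is reached with probability at most
\[
\frac1q+\Big(\kappa+\frac3q\Big)+\frac{k(|\DDD|+1)}W=\kappa+\frac5q .
\]

(3) Use the graph of (1), with $M$ to be chosen. Give each copy an arc of weight $\alpha$ to a private leaf. Add a root with an arc of weight $\alpha$ to each set node, and let the budget be $k+1$. In the Yes case, seeding the root and the cover gives $\opt\ge\alpha$.

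In the No case, take a uniform leaf. With probability at most $(k+1)/M$, the leaf or its parent is a seed. Otherwise it is reached only if its arc is live and one of the at most $q^b$ sets containing its element is a seed or has a live arc from the root. Hence
\[
\opt\le\frac{k+1}M+\alpha\Big(1-\Big(\frac1e-\frac3q\Big)(1-\alpha)^{q^b}\Big).
\]
The first claim follows with $q=9$ and $M$ a large enough constant multiple of $k+1$. For small $\alpha$, take $q=\lfloor\alpha^{-1/(b+1)}\rfloor$ and $M=\lceil q(k+1)/\alpha\rceil$. Then $\alpha q^b\le1/q$, and so $\opt\le\alpha(\kappa+5/q)\le\alpha(\kappa+\alpha^{1/(b+2)})$.
\end{proof}

\section{Approximation Algorithms}

All algorithms succeed with probability at least $1-\delta$, for a given $\delta\in(0,1)$, and their running time is polynomial in $\log(1/\delta)$.

\paragraph{Approximation via Sampling.}
We first collect the standard steps that let us compute with the functions defined above.

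\begin{lemma}\label{lem:sample}
For $\zeta\in(0,1)$, each of the following can be done with probability $1-\delta$ in time polynomial in the input size, $1/\zeta$, and $\log(1/\delta)$.
\begin{enumerate}
\item Obtain concave piecewise linear functions that approximate $\Lambda_v$, $H_v$, $F_v$, and $G_v(T,\cdot)$ within $\zeta$ on $[0,1]^V$, simultaneously for all $v$ and $T$. For given $v$ and $T$, a linear program describing each function can be written down in polynomial time.
\item Given a polynomial time sampler for a random set $S$ with $\E|S|\le k+\zeta$, list a distribution $p\in\PPP$ with $\sigma_v(p)\ge\E\sigma_v(S)-3\zeta$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Replace expectations by averages over sampled sets of live arcs. The integrands of $\Lambda_v$, $F_v$, and $G_v$ lie in $[0,1]$ and are $1$-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality with a union bound over $v$, $T$, and a grid of mesh $\zeta/(8n)$. Polynomially many samples give uniform error at most $\zeta/2$. The error in $H_v$ is at most the largest error in an estimate of $\sigma_v(\{u\})$. Finally, interpolate $1-e^{-t}$ piecewise linearly on $[0,n]$ within $\zeta/2$.

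(2) Take the empirical distribution of polynomially many samples. By Hoeffding's inequality, it preserves each $\E\sigma_v(S)$ within $\zeta$ and has mean size $k'\le k+2\zeta$. If $k'>k$, multiply all probabilities by $k/k'\ge1-2\zeta$ and give the remainder to the empty set.
\end{proof}

\subsection{Probabilistically Choosing Nodes}\label{sec:nodes}

The linear program of Becker et al.~\cite{BDGG} already achieves the factor $\kappa$ without additive error, even against the set-based optimum. This is the baseline that we improve afterwards.

\begin{proposition}
For any Triggering model and any communities, a product distribution with marginals in $\XXX$ and value at least $\kappa\cdot\opt$ can be computed in randomized polynomial time.
\end{proposition}

\begin{proof}
By \eqref{eq:relax} and Lemma~\ref{lem:sample}, we can find $x\in\XXX$ with $\Lambda_C(x)\ge\opt-1/(10n^2)$ for all $C\in\CCC$. For any $R\subseteq V$, the inequality of arithmetic and geometric means and concavity give
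\[
1-\prod_{u\in R}(1-x_u)\ge1-\Big(1-\frac{x(R)}n\Big)^n\ge\Big(1-\Big(1-\frac1n\Big)^n\Big)\min\{1,x(R)\}.
\]
We have $(1-1/n)^n\le e^{-1-1/(2n)}\le1/e-1/(10n)$. So the value is at least $(\kappa+\frac1{10n})(\opt-\frac1{10n^2})$, which is at least $\kappa\opt$ because $\opt\ge1/n$.
\end{proof}

\subsection{Probabilistically Choosing Sets}\label{sec:sets}

From now on, we work in the IC model.

\paragraph{The First Stage.}
Call a pair $(x,a)\in\XXX\times\mathbb R$ \emph{admissible} if, for every $C\in\CCC$,
\begin{equation}\label{eq:adm}
\Lambda_C(x)\ge a\qquad\text{and}\qquad F_C(x)\ge\kappa a+\frac1{18}\big(a-H_C(x)\big)_+^2 .
\end{equation}
These constraints are convex, and they remain true when $a$ decreases. The second one says that $\Po(x)$ beats $\kappa a$ unless single seeds account for almost all of $a$. To show that it is valid, we split seed sets in two.

\begin{observation}\label{obs:split}
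Let $g$ be a monotone subadditive set function with $g(\emptyset)=0$. Let $M:=\max_{s\in S}g(\{s\})$, with $M:=0$ if $S=\emptyset$. Then $S$ has a partition into sets $A,B$ with $g(A),g(B)\ge(g(S)-M)/2$.
\end{observation}

\begin{proof}
Starting from the empty set, add nodes of $S$ to $A$ until $g(A)\ge(g(S)-M)/2$. Each step adds at most $M$, so $g(A)\le(g(S)+M)/2$. Now use $g(S\setminus A)\ge g(S)-g(A)$.
\end{proof}

\begin{lemma}\label{lem:adm}
For every $p\in\PPP$, the pair $(x^p,\val(p))$ is admissible.
\end{lemma}

\begin{proof}
The first constraint follows from \eqref{eq:relax}. Let $h_v(S):=\max_{s\in S}\sigma_v(\{s\})$, with $h_v(\emptyset):=0$. Split $S$ by Observation~\ref{obs:split} with $g=\sigma_v$. Harris' inequality gives
\[
\Pr[|R_v\cap S|\ge2]\ge\sigma_v(A)\sigma_v(B)\ge\tfrac14(\sigma_v(S)-h_v(S))^2 .
\]
Since $(e^{-1}-e^{-2})/4>1/18$, it follows that
\[
F_v(\ones_S)\ge\kappa\sigma_v(S)+(e^{-1}-e^{-2})\Pr[|R_v\cap S|\ge2]\ge\kappa\sigma_v(S)+\tfrac1{18}(\sigma_v(S)-h_v(S))^2 .
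\]
For $S\sim p$, concavity gives $F_v(x^p)\ge\E F_v(\ones_S)$. Also $H_v(x^p)\ge\E h_v(S)$: let $z_u$ be the probability that $u$ is the maximizer in $h_v(S)$, with ties broken in a fixed way. Average over $S$ and $v\in C$ and apply Jensen's inequality to the square. This yields $F_C(x^p)\ge\kappa\sigma_C(p)+\frac1{18}(\sigma_C(p)-H_C(x^p))_+^2$, and $\sigma_C(p)\ge\val(p)$.
\end{proof}

\paragraph{The Second Stage.}
Given $x\in\XXX$, draw $T=\Po(x/2)$. A \emph{rule} assigns a vector $y^T\in[0,1]^V$ to every possible $T$, and the resulting seed set is $T\cup\Po(y^T)$. The best value of a rule that uses half of the budget is
\[
\Phi(x):=\max\Big\{\min_{C\in\CCC}\E_TG_C(T,y^T):\ \E_T|y^T|\le k/2\Big\}.
\]

\begin{proposition}\label{prop:core}
Let $(x,a)$ be admissible, let $p\in\PPP$ satisfy $\val(p)\ge a>0$, and let $0\le\beta\le\min\{a,\fl(p)\}$. Then $\Phi(x)\ge(\kappa+\beta/1800)\,a$.
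\end{proposition}

The constant rule $y^T=x/2$ has value $\min_CF_C(x)\ge\kappa a$, which settles the case $\beta=0$. In the next three lemmas, we let $\beta>0$ and assume for a contradiction that
\[
\Phi(x)\le\kappa a+\Delta,\qquad\text{where }\Delta:=\beta a/1800 .
\]
The program defining $\Phi(x)$ is concave, and the zero rule satisfies its budget constraint strictly. By Lagrangian duality, there are a distribution $\lambda$ on $\CCC$ and a number $\mu\ge0$ such that \emph{every} rule, whatever its cost, satisfies
\begin{equation}\label{eq:dual}
\sum_{C}\lambda_C\E_TG_C(T,y^T)+\mu\Big(\frac k2-\E_T|y^T|\Big)\le\kappa a+\Delta .
\end{equation}

Draw $C\sim\lambda$ and a uniform node $v\in C$, and let $\omega_v$ be the overall probability of drawing $v$. Put $R:=R_v$. Draw $S\sim p$, with $R$, $S$, and $T$ independent, and set
\[
X:=x(R),\qquad J:=|R\cap S|,\qquad H:=\sum_v\omega_vH_v(x).
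\]
Call $R$ \emph{regular} if $J=1$ and $X\le2$. Call it \emph{irregular} if $J\ge1$ and it is not regular. For fixed $S$ and $s\in S$, let $\RRR_s$ be the event that $R$ is regular and contains $s$. Define
\[
\Gamma_s(T):=e^{-1/2}\Pr_R[\RRR_s,\ R\cap T=\emptyset]\qquad\text{and}\qquad
D_s:=\E_T\frac{(\Gamma_s(T)-\mu)^2}{\max\{\Gamma_s(T),\mu\}},
\]
with $0/0:=0$. Both depend on $S$. Informally, $\Gamma_s$ is the marginal use of $s$ after the first stage, and $D_s$ measures how far it deviates from the price $\mu$.

\begin{lemma}\label{lem:tests}
The following bounds hold.
\begin{enumerate}
\item $H\ge0.9a$.
\item $\mu k\le a/2$.
\item $\frac1{13}\E[\min\{1,X\};J=0]+\frac17\Pr[R\text{ irregular}]\le\Delta$.
\item $\E_S\sum_{s\in S}D_s\le10\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each part applies \eqref{eq:dual} to a different rule. When the rule depends on $S$, we average the inequality over $S$.

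(1) Take $y^T=x/2$. With \eqref{eq:adm} and Jensen's inequality, we get $\kappa a+\frac1{18}(a-H)_+^2\le\kappa a+\Delta$. So $(a-H)_+^2\le18\Delta\le a^2/100$.

(2) Take $y^T=0$. By concavity, $1-e^{-X/2}\ge(1-e^{-1/2})\min\{1,X\}$, and $\E\min\{1,X\}\ge a$ by \eqref{eq:adm}. Hence $\mu k\le2(e^{-1/2}-e^{-1})a+2\Delta\le a/2$.

(3) Take $y^T=\ones_S/2$. As $\E|S|\le k$, we get $\E[1-e^{-(X+J)/2}]\le\kappa a+\Delta$. Let
\[
\psi(X,J):=1-e^{-(X+J)/2}-\frac\kappa2\big(\min\{1,X\}+\min\{1,J\}\big).
\]
Both minima have expectation at least $a$, so $\E\psi\le\Delta$. Since $1-e^{-t}\ge\kappa t$ on $[0,1]$, we have $\psi\ge0$. If $J=0$, then $\psi\ge(1-e^{-1/2}-\kappa/2)\min\{1,X\}\ge\min\{1,X\}/13$. If $J=1$ and $X>2$, then $\psi\ge e^{-1}-e^{-3/2}>1/7$. If $J\ge2$, then $\psi\ge1-e^{-1-t/2}-\kappa(1+t)/2$ for $t=\min\{1,X\}$. This expression is concave in $t$ and exceeds $1/7$ at $t=0$ and at $t=1$.

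(4) For $s\in S$, let $d_s:=(\Gamma_s-\mu)/(2\max\{\Gamma_s,\mu\})\in[-1/2,1/2]$. Take $y^T_s=1/2+d_s$ on $S$ and zero elsewhere. Count the contribution of the second stage only when $R$ is regular. The first term of \eqref{eq:dual}, averaged over $S$, is then at least
\[
\Pr[R\cap T\ne\emptyset]+\E\sum_{s\in S}e^{1/2}\Gamma_s\big(1-e^{-1/2-d_s}\big)
=\E\big[1-e^{-(X+I)/2}\big]+\E\sum_{s\in S}\Gamma_s(1-e^{-d_s}),
\]
where $I:=\ones[R\text{ regular}]$. By (3), $\E I\ge a-7\Delta$. Since $\psi(X,I)\ge0$, the first expectation on the right is at least $\kappa a-7\kappa\Delta/2$. The budget term in \eqref{eq:dual} averages to at least $-\mu\E\sum_sd_s$. Therefore
\[
\E\sum_{s\in S}\big(\Gamma_s(1-e^{-d_s})-\mu d_s\big)\le(1+7\kappa/2)\Delta\le\frac{10}3\Delta .
\]
For $|d|\le1/2$, we have $1-e^{-d}\ge d-\frac23d^2$. So each summand is at least
\[
(\Gamma_s-\mu)d_s-\tfrac23\max\{\Gamma_s,\mu\}\,d_s^2=\frac{(\Gamma_s-\mu)^2}{3\max\{\Gamma_s,\mu\}}.\qedhere
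\]
\end{proof}

\paragraph{Overlap with Single Seeds.}
We now use that $p$ reaches every node. Put $\theta_u:=\beta\sigma_u(S)/\sigma_u(p)$, so that
\[
0\le\theta_u\le\sigma_u(S)\le1\qquad\text{and}\qquad\E_S\theta_u=\beta .
\]
For each $v$, let $(z_{uv})_{u\in V}$ attain $H_v(x)$. For each $u$, define a finite measure on events about $R$ by
\[
\nu_u(\mathcal A):=\sum_v\omega_vz_{uv}\Pr[u\in R_v\text{ and }R_v\text{ satisfies }\mathcal A].
\]
The total masses $|\nu_u|$ sum to $H$. The constraints $z_{uv}\le x_u$ and $\sum_uz_{uv}\le1$ give
\begin{equation}\label{eq:nu}
\nu_u(\mathcal A)\le x_u\Pr_R[u\in R,\ \mathcal A]\qquad\text{and}\qquad
\sum_u\nu_u(\mathcal A)\le\E_R[\min\{1,X\};\mathcal A].
\end{equation}
The set function $g_u(A):=\nu_u(R\cap A\ne\emptyset)$ is monotone and subadditive. For $S\ne\emptyset$, let $s(u)$ be a node $s\in S$ that maximizes $g_u(\{s\})$. We bound the \emph{overlap}
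\[
Q:=\E_S\sum_u\theta_ux_u\Pr_R[u\in R,\ \RRR_{s(u)}]
\]
from both sides. If $S=\emptyset$, all $\theta_u$ vanish and the sum is read as zero.

\begin{lemma}\label{lem:lower}
It holds that $Q\ge0.88\,\beta a$.
\end{lemma}

\begin{proof}
Fix $u$ and $S\ne\emptyset$, and let $M:=g_u(\{s(u)\})$. Split $S$ into $A,B$ by Observation~\ref{obs:split} with $g=g_u$. As $\sigma_u$ is subadditive, we may name the parts so that $\sigma_u(B)\ge\sigma_u(S)/2\ge\theta_u/2$. For each $v$, the events $\{u\in R_v,\ R_v\cap A\ne\emptyset\}$ and $\{R_u\cap B\ne\emptyset\}$ are increasing. If both occur, then $R_v$ meets both $A$ and $B$. Applying Harris' inequality for each $v$ yields
\[
\nu_u(J\ge2)\ge g_u(A)\,\sigma_u(B)\ge\tfrac14\theta_u\big(g_u(S)-M\big).
\]
Moreover, $|\nu_u|=\nu_u(J=0)+(g_u(S)-M)+M$ and $M\le\nu_u(\RRR_{s(u)})+\nu_u(R\text{ irregular})$. Since $J\ge2$ implies that $R$ is irregular,
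\[
\theta_u|\nu_u|\le\theta_u\nu_u(\RRR_{s(u)})+\nu_u(J=0)+5\nu_u(R\text{ irregular}).
\]
Sum over $u$ and take the expectation over $S$. By \eqref{eq:nu} and Lemma~\ref{lem:tests}(3),
\[
\beta H\le Q+\E[\min\{1,X\};J=0]+5\Pr[R\text{ irregular}]\le Q+35\Delta .
\]
Lemma~\ref{lem:tests}(1) now gives $Q\ge(0.9-35/1800)\beta a\ge0.88\,\beta a$.
\end{proof}

\begin{lemma}\label{lem:upper}
It holds that $Q\le0.83\,\beta a$.
\end{lemma}

\begin{proof}
Realize $T$ as $\{u:N_u\ge1\}$, where the $N_u$ are independent Poisson variables with means $x_u/2$. Fix $S$ and $s\in S$, and put
\[
U_s:=\{u:s(u)=s\},\qquad m_s:=\sum_{u\in U_s}\frac{\theta_ux_u}2,\qquad
\xi_s:=\sum_{u\in U_s}\theta_u\Big(\frac{x_u}2-N_u\Big).
\]
Then $\E\xi_s=0$ and $\E\xi_s^2\le m_s$. We estimate the covariance $Y_s:=\E[\Gamma_s\xi_s]$, where expectations are over the $N_u$.

Fix a set $R$ that satisfies $\RRR_s$. The event $R\cap T=\emptyset$ has probability $e^{-X/2}\ge e^{-1}$. Conditioning on it sets $N_u=0$ for $u\in R$ and leaves the other variables unchanged. So $\xi_s$ has conditional mean $r:=\sum_{u\in U_s\cap R}\theta_ux_u/2\in[0,1]$ and conditional second moment at most $r^2+(m_s-r)\le m_s$. Average over $R$ and write $\bar\Gamma_s:=\E\Gamma_s$. Since $e^{-3/2}/2>1/9$, we obtain
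\begin{equation}\label{eq:cov}
\frac19\sum_{u\in U_s}\theta_ux_u\Pr_R[u\in R,\ \RRR_s]\le Y_s\le\bar\Gamma_s
\qquad\text{and}\qquad\E[\Gamma_s\xi_s^2]\le m_s\bar\Gamma_s .
\end{equation}

The inequality $(t-\mu)^2/\max\{t,\mu\}\ge t-2\mu$ for $t\ge0$ shows that $\bar\Gamma_s\le2\mu+D_s$. If $D_s\ge\mu$, then $Y_s\le\bar\Gamma_s\le3D_s$. Otherwise $\bar\Gamma_s\le3\mu$, and the Cauchy--Schwarz inequality gives
\[
Y_s=\E[(\Gamma_s-\mu)\xi_s]\le\sqrt{D_s\cdot\E[(\Gamma_s+\mu)\xi_s^2]}\le2\sqrt{D_s\,\mu m_s}.
\]
In both cases, $Y_s\le3D_s+2\sqrt{D_s\,\mu m_s}$.

By Lemma~\ref{lem:tests}(2), $\E_S\sum_s\mu m_s=\mu\beta|x|/2\le\beta a/4$. Combine \eqref{eq:cov}, Lemma~\ref{lem:tests}(4), and the Cauchy--Schwarz inequality once more to get
\[
Q\le9\E_S\sum_{s\in S}Y_s\le9\Big(30\Delta+\sqrt{10\Delta\beta a}\Big)=9\Big(\frac1{60}+\frac1{\sqrt{180}}\Big)\beta a\le0.83\,\beta a.\qedhere
\]
\end{proof}

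Lemmas~\ref{lem:lower} and~\ref{lem:upper} contradict each other, which proves Proposition~\ref{prop:core}. It remains to carry out both stages in polynomial time.

\begin{theorem}\label{thm:main}
Consider the IC model with arbitrary communities, and let $\varepsilon,\delta\in(0,1)$. In time polynomial in the input size, $1/\varepsilon$, and $\log(1/\delta)$, one can list a distribution $p\in\PPP$ such that, with probability at least $1-\delta$,
\[
\val(p)\ge\Big(1-\frac1e+\frac{\fl(p^*)}{1800}\Big)\val(p^*)-\varepsilon\qquad\text{for all }p^*\in\PPP .
\]
In particular, under individual fairness, a randomized polynomial time algorithm achieves
\[
\val(p)\ge\Big(1-\frac1e+\frac{\opt}{2000}\Big)\opt .
\]
\end{theorem}

\begin{proof}
Let $\zeta$ be a small constant multiple of $\varepsilon$, and divide $\delta$ among the sampling steps. Let $a^*\in[0,1]$ be the largest $a$ in an admissible pair. Use Lemma~\ref{lem:sample}(1) and a piecewise linear interpolation of $t_+^2$ to approximate the slack of each constraint in \eqref{eq:adm} within $\zeta$. Solve the linear program that maximizes $a\in[-1,1]$ subject to $x\in\XXX$ and all approximate slacks being at least $\zeta$. Its solution $(x,a)$ is admissible. Lowering $a^*$ by $4\zeta$ raises every true slack by at least $2\zeta$, so $a\ge a^*-4\zeta$.

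Let $p^*\in\PPP$ and $a':=\val(p^*)-4\zeta$. By Lemma~\ref{lem:adm}, $a'\le a$, so $(x,a')$ is admissible. If $a'>0$, apply Proposition~\ref{prop:core} to $(x,a')$ and $p^*$ with $\beta=(\fl(p^*)-4\zeta)_+$. This gives
\[
\Phi(x)\ge\big(\kappa+\fl(p^*)/1800\big)\val(p^*)-O(\zeta),
\]
and the bound is trivial if $a'\le0$.

Next, draw independent copies $T_1,\dots,T_N$ of $\Po(x/2)$. Using Lemma~\ref{lem:sample}(1), solve
\[
\max\Big\{\min_{C\in\CCC}\frac1N\sum_iG_C(T_i,y^i):\ y^1,\dots,y^N\in[0,1]^V,\ \frac1N\sum_i|y^i|\le\frac{k+\zeta}2\Big\}
\]
within $2\zeta$ as a linear program. For the analysis, fix a rule that attains $\Phi(x)$ and put $y^i=y^{T_i}$. For polynomial $N$, Hoeffding's inequality shows that, with the required probability, this solution is feasible, its value is at least $\Phi(x)-\zeta$, and $\frac1N\sum_i|T_i|\le(k+\zeta)/2$. For the computed vectors and a uniform index $i$, the set $T_i\cup\Po(y^i)$ therefore has expected size at most $k+\zeta$ and value at least $\Phi(x)-3\zeta$. Lemma~\ref{lem:sample}(2) turns it into the desired $p$.

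Under individual fairness, an optimal $p^*$ has $\fl(p^*)=\opt\ge1/n$. Choose $\varepsilon=1/(18000n^2)$, which is at most $(\frac1{1800}-\frac1{2000})\opt^2$.
\end{proof}

\subsection{Instances with Value Close to One}\label{sec:high}

We stay in the IC model and assume individual fairness. Fix $\gamma\in(0,1/10]$, put $K:=\gamma^{-1}\ln(1/\gamma)$, and assume that
\begin{equation}\label{eq:promise}
\opt\ge1-e^{-4K^2}.
\end{equation}
By sampling, we compute for each $v$ a set $N(v)$ of \emph{reliable sources} with
\[
\{u:\sigma_v(\{u\})\ge1-\gamma^2\}\subseteq N(v)\subseteq\{u:\sigma_v(\{u\})\ge1-2\gamma^2\}.
\]
In particular, $v\in N(v)$. Let $\ell_v(y):=-\ln\E e^{-y(R_v)}$. This function is non-negative, and it is concave by H\"older's inequality. The set $\Po(y)$ fails to reach $v$ with probability $e^{-\ell_v(y)}$.

\paragraph{A Relaxation.}
If a set almost surely reaches $v$ without using a reliable source, then a small random part of it is likely to reach $v$ as well.

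\begin{lemma}\label{lem:light}
If $S\cap N(v)=\emptyset$ and $1-\sigma_v(S)\le e^{-3K^2}$, then $\ell_v(\gamma\ones_S)\ge K$.
\end{lemma}

\begin{proof}
For $A\subseteq S$, let $\varphi(A):=-\ln(1-\sigma_v(A))$. Each singleton has $\varphi(\{s\})\le L:=2\ln(1/\gamma)$. By \eqref{eq:bhk}, $\varphi$ is finite and submodular. Order $S$ as $s_1,s_2,\dots$ and let $c_i:=\varphi(\{s_1,\dots,s_i\})-\varphi(\{s_1,\dots,s_{i-1}\})$. Then $0\le c_i\le L$, $\sum_ic_i\ge3K^2$, and $\varphi(A)\ge\sum_{s_i\in A}c_i$.

The set $A=\Po(\gamma\ones_S)$ contains each $s_i$ independently with probability $r:=1-e^{-\gamma}\ge0.95\gamma$. Concavity gives $1-e^{-c_i}\ge(1-\gamma^2)c_i/L$. Hence
\[
e^{-\ell_v(\gamma\ones_S)}=\E e^{-\varphi(A)}\le\prod_i\big(1-r(1-e^{-c_i})\big)\le\exp\Big(-\frac{3r(1-\gamma^2)K^2}{L}\Big)\le e^{-K},
\]
where the last step uses $L=2\gamma K$.
\end{proof}

\begin{lemma}\label{lem:dich}
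Under \eqref{eq:promise}, a randomized algorithm that is polynomial in the input size and $e^K$ finds $x\in\XXX$ such that every node $v$ satisfies $x(N(v))\ge1-3\gamma$ or $F_v(\gamma x)\ge1-\gamma$.
\end{lemma}

\begin{proof}
Consider the concave functions $f_v(x):=x(N(v))+\min\{1,\ell_v(\gamma x)/K\}$. Let $p$ be optimal and $S\sim p$. By Markov's inequality, $1-\sigma_v(S)\le e^{-3K^2}$ holds with probability at least $1-e^{-K^2}\ge1-\gamma$. In that case, either $S$ meets $N(v)$ or Lemma~\ref{lem:light} applies, so $f_v(\ones_S)\ge1$. By concavity, $f_v(x^p)\ge1-\gamma$ for all $v$.

As in Lemma~\ref{lem:sample}, sample averages approximate all $\E e^{-\gamma x(R_v)}$ uniformly within $e^{-K}/4$. The function $t\mapsto-\ln\max\{t,e^{-K}\}$ is $e^K$-Lipschitz. So the sampled versions of the $f_v$ have error at most $1/(4K)\le\gamma/4$. They are explicit, concave, and Lipschitz, and the ellipsoid method maximizes their minimum over $\XXX$ within $\gamma/2$. The resulting $x$ has $f_v(x)\ge1-2\gamma$ for all $v$. If $x(N(v))<1-3\gamma$, then $\ell_v(\gamma x)\ge\gamma K=\ln(1/\gamma)$, which is the second alternative.
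\end{proof}

\paragraph{Rounding via Exponential Clocks.}
Let $x$ be as in Lemma~\ref{lem:dich} and put $W:=\{v:x(N(v))\ge1-3\gamma\}$. Give each node $u$ an independent exponential clock $t_u$ of rate $x_u$, with $t_u=\infty$ if $x_u=0$. For $u\in W$, let $\pi(u)$ be the node of $N(u)$ with the smallest clock, which is almost surely unique. Let
\[
S:=\{u:t_u\le\gamma\}\ \cup\ \{u\in W:\pi(u)=u\}\ \cup\ \Po(\gamma x),
\]
where the last set is independent of the clocks.

\begin{lemma}\label{lem:clocks}
It holds that $\E|S|\le\big(2\gamma+\frac1{1-3\gamma}\big)k$ and $\E\sigma_v(S)\ge1-3\gamma$ for all $v\in V$.
\end{lemma}

\begin{proof}
The first and third sets have expected size at most $\gamma k$ each. A node $u\in W$ lies in the second with probability $x_u/x(N(u))\le x_u/(1-3\gamma)$. This proves the size bound.

Start at $v_0:=v$. As long as $v_j\in W$, $t_{v_j}>\gamma$, and $\pi(v_j)\ne v_j$, move to $v_{j+1}:=\pi(v_j)$. Clocks strictly decrease along this path because $v_j\in N(v_j)$. So it stops after some number $Z$ of steps.

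We bound $\E Z$ by revealing the clocks in $N(v_0),N(v_1),\dots$ as the path proceeds. The smallest clock in $N(v)$ has mean $1/x(N(v))\le2$ if $v\in W$, so $\E[t_{v_1};Z\ge1]\le2$. After $j\ge1$ steps, $v_j$ has the smallest of all revealed clocks. A further step requires that the minimum $M$ of the unrevealed clocks in $N(v_j)$ is below $t_{v_j}$, and then $t_{v_{j+1}}=M$. Given the revealed clocks, $M$ is exponential or infinite. An exponential density is non-increasing, so $\E[M;M<t]\le t/2$ for every $t>0$. By induction, $\E[t_{v_j};Z\ge j]\le2^{2-j}$. A further step also requires $t_{v_j}>\gamma$, so $\Pr[Z>j]\le2^{2-j}/\gamma$. Thus
\[
\E Z=\sum_{j\ge0}\Pr[Z>j]\le\lceil\log_2(4/\gamma)\rceil+2\le1/\gamma .
\]

Now condition on all clocks. The last node $v_Z$ is a seed or lies outside $W$. In the second case, $\Po(\gamma x)$ reaches it with probability at least $1-\gamma$. Each $v_{j+1}$ has a live path to $v_j$ with probability at least $1-2\gamma^2$. By a union bound, $v$ is missed with probability at most $\gamma+2\gamma^2Z$. The expectation of this bound is at most $3\gamma$.
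\end{proof}

\begin{theorem}\label{thm:high}
Consider individual fairness in the IC model, and let $\gamma\in(0,1/10]$ and $\delta\in(0,1)$. Suppose that
\[
\opt\ge1-\exp\big(-4\gamma^{-2}\ln^2(1/\gamma)\big).
\]
Then, in time polynomial in the input size, $(1/\gamma)^{1/\gamma}$, and $\log(1/\delta)$, one can list a distribution $p\in\PPP$ that satisfies $\val(p)\ge1-9\gamma$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Use the set of Lemma~\ref{lem:clocks} with probability $1-5\gamma$, and the empty set otherwise. Since $(1-5\gamma)/(1-3\gamma)\le1-2\gamma$, the expected size is at most $k$. Every node is reached with probability at least $1-8\gamma$. Apply Lemma~\ref{lem:sample}(2) with $\zeta=\gamma/3$.
\end{proof}

For $\opt\ge1-\eta$, the bound stated in the introduction follows by taking $\gamma$ to be a suitable constant multiple of $\ln\ln(1/\eta)/\sqrt{\ln(1/\eta)}$.

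\section{Conclusion}

The factor $1-1/e$ of Becker et al.\ is the best possible constant for the set-based problem in general, unless $NP\subseteq BPP$. For individual fairness in the IC model, the achievable ratio depends on the fairness value. It exceeds $1-1/e$ by at least a constant times $\opt$, and it tends to $1$ as $\opt$ does.

We have not optimized the constants or evaluated the algorithms experimentally, and the proven gain at moderate values of $\opt$ is numerically small. The exact ratio as a function of $\opt$ remains open, as does the question whether value $1-\eta$ permits value $1-\eta^{\Omega(1)}$. Both algorithms that beat $1-1/e$ use correlated seeds and meet the budget in expectation. We do not know whether the same guarantees hold for the node-based problem, for distributions over sets of exactly $k$ seeds, or in the Linear Threshold model.

\begin{thebibliography}{99}\small

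\bibitem{ANS} H.-C. An, A. Norouzi-Fard, and O. Svensson. Dynamic facility location via exponential clocks. \emph{ACM Trans. Algorithms} 13(2), 2017.

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45(3), 1998.

\bibitem{BDGG} R. Becker, G. D'Angelo, S. Ghobadi, and H. Gilbert. Fairness in influence maximization through randomization. \emph{J. Artif. Intell. Res.} 73:1251--1283, 2022. arXiv:2010.03438.

\bibitem{BHK} J. van den Berg, O. H\"aggstr\"om, and J. Kahn. Some conditional correlation inequalities for percolation and related processes. \emph{Random Struct. Algorithms} 29(4), 2006. Numbering as in arXiv:math/0408176.

\bibitem{BBCL} C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.

\bibitem{BNS} N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In \emph{STOC}, 2013.

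\bibitem{CLSS} R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. In \emph{NIPS}, 2017.

\bibitem{DRY} S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In \emph{STOC}, 2011.

\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45(4), 1998.

\bibitem{FSS} Y. Filmus, R. Schwartz, and A. V. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.

\bibitem{Fish} B. Fish, A. Bashardoust, d. boyd, S. Friedler, C. Scheidegger, and S. Venkatasubramanian. Gaps in information access in social networks. In \emph{WWW}, 2019.

\bibitem{HLPST} D. G. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh. Approximation algorithms for stochastic clustering. arXiv:1809.02271, 2018.

\bibitem{Harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.

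\bibitem{KKT} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. \emph{Theory Comput.} 11, 2015.

\bibitem{KL} S. Khanna and B. Lucier. Influence maximization in undirected networks. In \emph{SODA}, 2014.

\bibitem{PV} R. Panigrahy and S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. \emph{J. Algorithms} 27(2), 1998.

\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27(3), 1998.

\bibitem{Rui} X. Rui, Q. Fang, C. Peng, J. Shi, Z. Wang, and W. Chen. Efficient approximation algorithms for fair influence maximization under maximin constraint. arXiv:2509.26579, 2025.

\bibitem{Sed} S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

\bibitem{TY} S. Tang and J. Yuan. Beyond submodularity: a unified framework of randomized set selection with group fairness constraints. arXiv:2304.06596, 2023.

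\bibitem{Tsang} A. Tsang, B. Wilder, E. Rice, M. Tambe, and Y. Zick. Group-fairness in influence maximization. In \emph{IJCAI}, 2019.

\bibitem{Windham} D. R. Windham, C. J. Wendt, A. Crane, M. J. Warr, F. Shi, S. A. Friedler, B. D. Sullivan, and A. Clauset. Fast algorithms to improve fair information access in networks. arXiv:2409.03127, 2024.

\bibitem{Zhang} Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

\end{thebibliography}
\end{document}
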